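# Computing the Optimal Denial Rate in Service Offloading Is Provably Intractable, Even with Independent Requests

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the offloading model of Tekin and van der Schaar, each of $K$ machines queues a new request locally, passes it to a neighbor, or denies it. Their centralized algorithm solves a dynamic program of size exponential in $K$. We prove lower bounds on this computation for general graphs, with known statistics, identical unit tasks and queues that hold three tasks. For Markovian requests, computing the optimal denial rate, or the actions of an optimal stationary policy, takes time $2^{\Omega(K)}$. This bound is unconditional and tight. For independent, time-invariant binary requests, computing the optimal rate is EXP-complete and unconditionally takes time $2^{\Omega(\sqrt K)}$. Approximating it within $K^{1-\eta}$ is PSPACE-hard for every fixed $\eta>0$. Hence, unless PSPACE = BPP, no polynomial-time algorithm guarantees regret $K^{1-\eta}$ over polynomial horizons. The hard networks contain heavily loaded machines of large degree.**

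***Index Terms*—Service offloading, coupled experts, load balancing, lower bounds, computational complexity.**

## I. Introduction

A machine that serves nearby mobile devices can pass a request to a neighbor when its own queue is long. This uses room that the neighbor may need a moment later, so decisions interact across the network and across time. Tekin and van der Schaar [1] model this interaction and give two learning algorithms. The centralized one, CSO, aims at arbitrarily small regret but solves a dynamic program of size exponential in the number $K$ of machines. The distributed one, DSO, works within small clusters. Its guarantee needs light load at every machine and is linear in $K$ for a fixed cluster size. Can an algorithm be as accurate as the first and as fast as the second?

There are reasons to hope so. Tasks are identical, machines are identical, and each task visits a single queue. With future requests known, the problem is a maximum flow. With independent requests, only $K$ numbers need to be learned.

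We show that the answer is negative even when nothing needs to be learned. Take one-hop offloading on a general graph, unit processing capacity, queue capacity three, and at most ten requests per machine per slot.

1. For Markovian requests, deciding whether the optimal denial rate is zero takes time $2^{\Omega(K)}$. So does computing an optimal stationary policy's action in a given state, that is, the recommendation of the experts of [1].
2. For independent, time-invariant binary requests, the optimal rate is EXP-complete to compute and takes time $2^{\Omega(\sqrt K)}$. The exponential time hypothesis (ETH) further excludes time $2^{o(K)}$.
3. For such requests, regret $K^{1-\eta}$ cannot be guaranteed in polynomial time over polynomial horizons unless PSPACE = BPP. Denying everything already gives regret at most $10K$.

The time bounds in the first two items, apart from the one using ETH, need no complexity assumption. The proofs exploit the fact that a queue can rise by two in a slot but fall by only one. A group of machines with a fixed total backlog therefore acts as a memory, and occasional bursts penalize improper contents.

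Section II states the model, and Section III stores a game in the queues. Sections IV and V treat Markovian and independent requests. Section VI discusses earlier work, and Section VII concludes.

## II. Problem Formulation

We use the model of [1] with one-hop offloading, negligible transfer time, and the fixed parameters $c=1$, $L_\lambda=3$ and $n_{\max}=10$. The machines are the vertices of an undirected graph. Machine $i$ begins slot $t$ with $x_i(t)\in\{0,1,2\}$ tasks, initially none, and receives $n_i(t)\le 10$ requests.

The controller sees all requests. It sends each one to the machine where it arrived or to a neighbor of that machine, or denies it. If $a_i(t)$ requests are admitted to machine $i$, then
$$x_i(t)+a_i(t)\le 3,\qquad x_i(t+1)=(x_i(t)+a_i(t)-1)^+ .$$
In particular, coordinatewise,
$$x(t+1)\ge x(t)-1. \tag{1}$$
Let $e(t)$ be the number of denials in slot $t$. The *optimal denial rate* is
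$$J=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T E[e(t)],$$
where the infimum is over randomized, history-dependent policies that know the request law.

### A. Request Models

An instance consists of the graph and one of the following, with rational probabilities.

- *Markovian requests.* The vector $n(t)$ follows an irreducible, aperiodic, time-homogeneous chain on an explicit list of $O(K)$ request vectors.
- *Independent requests.* Independently over machines and slots, machine $i$ *fires* with probability $p_i$. It receives ten requests if it fires and none otherwise. This is the binary model of [1, Sec. IV], without time variation and without the light-load condition.

A lower bound of $2^{\Omega(g(K))}$ means that, for some $a>0$, no deterministic algorithm runs in time $2^{ag(K)}$ times a polynomial in the input length.

### B. Regret and Upper Bounds

As in [1], $J_T^m$ is the least expected average loss over $T$ slots among deterministic policies that are stationary on consecutive periods of $m$ slots. An algorithm's regret $R_T^m$ is its expected average loss minus $J_T^m$.

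*Lemma 1:* In both models, $J$ and an optimal stationary policy can be computed in time $2^{O(K)}$ times a polynomial in the input length. With independent requests, every policy has expected average loss at least $J-2K/T$ over $T$ slots, and $|J_T^m-J|\le 2K/T$.

*Proof:* There are $2^{O(K)}$ states and admission vectors, and feasibility of an admission vector is a flow problem. The linear program for a finite average-cost decision process [2] gives the first claim.

Shorter initial queues never increase the optimal loss, since the same admissions remain feasible. Conversely, a controller starting from $x$ can imitate one starting from $0$ and deny whatever does not fit. Each extra denial reduces the total difference between their queues, and that difference never grows. So there are at most $2K$ extra denials.

With independent requests, the discounted value functions of $x$ therefore have span at most $2K$. Letting the discount factor tend to one gives a solution of the average-cost optimality equation with the same span. Summing this equation over $T$ slots shows that every policy loses at least $TJ-2K$, and that a stationary deterministic policy loses at most $TJ+2K$. ∎

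## III. Storing a Game in the Queues

### A. Hard Games

We use games against nature [3] of the following form. A *game* is a Boolean circuit $F$ with $|F|$ inputs and gates of fan-in at most two. Its state is a bit string $z$, which is *bad* if $z_1=1$. In each round the player picks a bit $a$, then a fair coin $r$ is tossed, and $z$ becomes $F(z,a,r)$.

The game is *safe* if there are a nonempty set $Z$ containing no bad state and a map $\alpha$ such that $F(z,\alpha(z),r)\in Z$ for all $z\in Z$ and both $r$. A state is *$H$-doomed* if, from it, every strategy meets a bad state within $H$ rounds with probability at least $1/2$. The game is $H$-doomed if all its states are.

The next lemma restates known results. Parts (a), (b) and (c) come from [4], [5] and [6], respectively.

*Lemma 2:* For each problem below, an input of size $\nu$ can be mapped in polynomial time to a game that is safe on yes-instances and $H$-doomed on no-instances.

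- (a) Any language in $\mathrm{DTIME}(2^{O(\nu)})$, with $|F|=O(\nu)$ and $H$ finite.
- (b) Any such language, with $|F|=O(\nu^2)$ and $H=2^{O(\nu)}$.
- (c) Any language in PSPACE, with $|F|$ and $H$ polynomial in $\nu$.
- (d) 3-SAT with at most $\nu$ variables and clauses, with $|F|=O(\nu)$ and $H=1$.

*Proof:* For (d), the state holds an assignment. The circuit preserves it and sets $z_1=1$ exactly when it falsifies the formula.

For the other parts, consider a one-tape verifier that uses $s$ cells, halts within $D=2^{O(s)}$ steps, and may read one player's bit and one coin per step. Let $z$ hold the flag $z_1$, a counter and the verifier's configuration. The circuit updates each cell from its neighbors, sets the flag upon rejection, and increments the counter. When the counter wraps around, after $\Theta(D)$ steps, it restores the initial configuration.

This circuit has size $O(s)$, and from any $z$ a complete fresh run takes place within $O(D)$ rounds. If the player can force acceptance, the game is safe. If every strategy is rejected with probability at least $\delta$, the game is $O(D/\delta)$-doomed.

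For (a), the language has a linear-space alternating machine that halts in $2^{O(\nu)}$ steps [4]. The player makes the existential choices and the coins make the universal ones, so $\delta\ge2^{-D}$. For (c), the language has a polynomial-time public-coin proof with perfect completeness and soundness error at most $1/2$ [6].

For (b), we recall a protocol. View the computation as a cellular automaton on a ring of $2^q$ cells running for $2^q$ steps, with $q=O(\nu)$. Work in a prime field with between $2^b$ and $2^{b+1}$ elements, where $b=2q+O(1)$. Let $f_t$ be the multilinear extension of row $t$, and let $g$ be a constant-degree polynomial for the local rule. Then
$$f_{t+1}(\zeta)=\sum_{i,j,k\in\{0,1\}^q}Q(\zeta,i,j,k)\,g(f_t(i),f_t(j),f_t(k)),$$
where $Q$ is the multilinear extension of the predicate $(i,j,k)=(\zeta-1,\zeta,\zeta+1)$.

Start with the claim that a designated cell of the last row accepts. The sum-check protocol [7] reduces a claimed value of $f_{t+1}$ to three claimed values of $f_t$. The player then sends the restriction of $f_t$ to a quadratic curve through the three points. The verifier checks it against the three values and keeps one claim, at a random point of the curve. At the end it evaluates $f_0$ itself.

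An honest player always succeeds on true claims. With challenges drawn from $2^b$ field elements, a false claim becomes true with probability $O(q2^{-b})$ per row, and at most $1/2$ in total. The verifier stores $O(q)$ field elements. It finds the prime and evaluates $Q$ and $f_0$ by enumeration. Hence $s=O(\nu^2)$ and $D=2^{O(\nu)}$. ∎

### B. The Encoding

Given fair bits $\omega_t$, define the *level chain* on $\{0,1,2\}$ by $\xi_{t+1}=\mathrm{next}(\xi_t,\omega_t)$, where
$$\mathrm{next}(\xi,1)=2,\qquad \mathrm{next}(\xi,0)=(\xi-1)^+ .$$
This is the length of a queue that is filled whenever $\omega_t=1$. Write $x[S]=\sum_{i\in S}x_i$.

*Lemma 3:* From a game $F$ one can construct in polynomial time a set $U$ of $O(|F|)$ variables, a family $\mathcal S$ of $O(|F|)$ pairs and triples in $U$, and a subfamily $\mathcal B\subseteq\mathcal S$ of *blocks* that partitions $U$. Call $x\in\{0,1,2\}^U$ *legal* if $x[S]\le2$ for all $S\in\mathcal S$, with equality on blocks. The following hold.

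- (i) A legal vector has at least eleven nonzero entries and stores a game state. On three designated variables $v_0,v_1,v_2$ it is a unit vector, whose index we call its *level*.
- (ii) If $F$ is safe, there is a set $\mathcal Y$ of legal vectors, including vectors of every level, with the following property. For each $x\in\mathcal Y$ of level $\ell$ and each $\omega$, some $x'\in\mathcal Y$ of level $\mathrm{next}(\ell,\omega)$ satisfies $x'\ge x-1$.
- (iii) Let $x(0),\dots,x(20H)$ satisfy (1), where $x(t)$ depends only on $\omega_0,\dots,\omega_{t-1}$ and independent randomness. Call $t$ a *fault* if $x(t)$ is not a legal vector of level $\xi_t$. If $x(0)$ is illegal or stores an $H$-doomed state, a fault occurs with probability at least $1/4$.

*Proof:* Build a circuit of size $O(|F|)$ with inputs $z,a,v_0,v_1,v_2$. For each coordinate $i$ and bits $\beta,r$, let it compute the following pairs $(A,B)$:
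$$\begin{aligned}
A&=[v_1=0\text{ and }z_i=\beta], & B&=[z_i\ne\beta];\\
A&=[v_1=1\text{ and }F_i(z,a,r)=\beta], & B&=[v_{2r}=1\text{ and }z_i\ne\beta].
\end{aligned}$$
Let it also compute copies $A',B'$ on separate wires. Take $O(|F|)$ clauses of width at most three which say that the gates are correct, that $(v_0,v_1,v_2)$ is a unit vector, and that $z_1=0$. Under these clauses, no pair has $A=B=1$.

We define the variables and the sets of $\mathcal S$ in four groups.

1. *Constants.* Take blocks $\{o_1,o_2\}$ and $\{o_3,o_4\}$, and include all six pairs among these variables. Legality forces all four to equal $1$.
2. *Wires.* For each wire $w$, take a block $\{w,\bar w,d_w\}$ and the sets $\{w,\bar w,o_1\}$ and $\{d_w,o_1\}$. Legality forces $d_w=1$ and $w+\bar w=1$.
3. *Clauses.* For each clause, take the set of its negated literals, padded to a triple with $o_1,o_2$. Its sum is at most $2$ exactly when the clause holds.
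4. *Latches.* For each pair $(A,B)$, take a block $\{g,g',g''\}$ and the sets $\{A,A',g'\}$, $\{A,A',g''\}$ and $\{B,B',g\}$. Then $A=1$ forces $g=2$, and $B=1$ forces $g=0$.

There are at least five wires, so (i) holds. Every state $z$ that is not bad, together with a bit $a$ and a level, has a *canonical* legal vector. In it, a latch equals $(2,0,0)$ if $A=1$, equals $(0,1,1)$ if $B=1$, and equals $(1,1,0)$ otherwise.

Let $x,x'$ be legal, with levels $\ell$ and $\mathrm{next}(\ell,\omega)$. If $x'\ge x-1$, no pair has $A=1$ in $x$ and $B=1$ in $x'$. For canonical vectors the converse also holds, because only the variables $g$ can equal $2$. Since $\mathrm{next}(1,\omega)=2\omega$, the absence of such a pair is equivalent to
$$z'=z\ \text{ if }\ell\ne1,\qquad z'=F(z,a,\omega)\ \text{ if }\ell=1. \tag{2}$$
For (ii), take the canonical vectors with $z\in Z$ and $a=\alpha(z)$.

For (iii), equation (2) shows that, until the first fault, each visit of $\xi_t$ to $1$ plays a round with the fresh coin $\omega_t$. Continue the play arbitrarily after a fault. It meets a bad state within $H$ rounds with probability at least $1/2$.

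The expected wait for the pattern $1,0$ is four slots. By Markov's inequality, $H$ rounds finish by time $20H$ with probability at least $3/4$. If both events occur, there is a fault, since no legal vector stores a bad state. ∎

### C. Pools and Probes

Both of our networks are built from two components. Machines receive no user requests unless stated otherwise.

A *pool* is a set of $N$ machines that includes one machine for each variable in $U$. Some of its other machines are *feeders*. A feeder receives user requests and is adjacent to the whole pool and to nothing else. The pool completes at most $N$ tasks per slot. If $x'\ge x-1$ and the feeders receive $\sum_i(x'_i-x_i+1)$ requests in total, the controller can *steer* the pool from $x$ to $x'$ without denials. It admits $x'_i-x_i+1$ requests at machine $i$.

A *probe* with target $S$ and surplus $b\in\{1,4,7\}$ is a machine adjacent to $S$ and to $(7-b)/3$ private helpers. When it fires, at most $10-b$ of its ten requests fit on itself and its helpers. Exactly that many fit if it did not fire in the previous two slots.

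With $b=3|S|-2$, a firing forces at least $(x[S]-2)^+$ denials. We call this the *probe for $S$*.

## IV. Markovian Requests

*Theorem 1:* With Markovian requests, each of the following requires time $2^{\Omega(K)}$:

- (a) deciding whether $J=0$, and hence approximating $J$ within any finite factor;
- (b) given an instance and a state, returning an action so that the resulting stationary policy is optimal.

*Proof:* Given a game, form a pool from $U$ and $|U|$ feeders. Put $N=2|U|$ and $M=2|\mathcal B|+2|U|$. Add a probe for each $S\in\mathcal S$ and for each $S_\ell=\{\bar v_\ell,o_1,o_2\}$. The request chain starts in *load* and moves as follows.

- In *load*, the feeders receive $N+M\le5|U|$ requests in total. The next state is $\mathit{run}_0$.
- In $\mathit{run}_\ell$, each feeder receives two requests. With probability $1/2$, the next state is $\mathit{run}_{\mathrm{next}(\ell,\omega)}$ for a fair bit $\omega$. Otherwise it is $\mathit{probe}_S$, with $S$ uniform in $\mathcal S\cup\{S_\ell\}$.
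- In $\mathit{probe}_S$, only the probe for $S$ fires. Two silent states follow, and then *load*.

To make the request vectors distinct, each state also sends one request to an isolated machine of its own. The chain is irreducible and aperiodic, and $K=O(|F|)$. Each visit to *load* starts a *cycle* with all queues empty.

Suppose the game is safe. In *load*, steer to a level-0 vector in $\mathcal Y$ with two tasks at every feeder. In the run slots, follow Lemma 3(ii). No probe causes a denial, so $J=0$.

Now fix any policy, and suppose that the vector after the first run slot of a cycle is illegal or stores an $H$-doomed state. We claim that the cycle contains a denial with probability at least a positive number that depends only on the instance.

As long as nothing is denied, the pool holds at least $M$ tasks after each run slot. Then $x[U]\ge2|\mathcal B|$. Such a vector is legal of level $\ell$ unless $x[S]>2$ for some $S\in\mathcal S\cup\{S_\ell\}$.

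The next $20H$ slots are all run slots with probability $2^{-20H}$. By Lemma 3(iii), a denial or a fault therefore occurs during the run with probability at least $2^{-20H}/4$. Immediately after the first fault, if nothing has been denied, a violated probe fires with probability at least $1/(2|\mathcal S|+2)$. This proves the claim. In particular, $J>0$ for an $H$-doomed game.

The time hierarchy theorem [8] gives a language $\Lambda\in\mathrm{DTIME}(2^{O(\nu)})\setminus\mathrm{DTIME}(2^\nu)$. Lemma 2(a) reduces it to deciding whether $J=0$, with $K=O(\nu)$. This proves (a).

For (b), take the games for $\Lambda$ and for its complement. Combine them into one game whose state contains a selector bit that never changes. The combined game is safe, so $J=0$. All states with the wrong selector are $H$-doomed for some finite $H$.

Call the algorithm twice, starting from empty queues, first for *load* and then for $\mathit{run}_0$. A stationary policy repeats these two actions in every cycle. By the claim, the resulting vector must be legal and store the correct selector. Reading that bit decides $\Lambda$. ∎

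By Lemma 1, both bounds are tight up to the constant in the exponent.

## V. Independent Requests

The chain above loads the pool, announces the coin, and decides which probes may fire. Independent requests cannot be coordinated in this way. Instead, we let the pool's backlog perform a slow random walk, let one queue generate the level chain, and make the probes much rarer still. Some denials are now unavoidable. We compute their rate accurately enough to detect the game's contribution.

### A. The Network

Fix a game and an integer $H\ge1$. Choose a multiple $N$ of $40$ and a rational $u$ such that
$$N\ge40|U|,\qquad \tfrac12\le u\le1-\tfrac1N,\qquad u^{N/40}\le\frac1{N^\kappa H}, \tag{3}$$
where $\kappa$ is a large absolute constant. Put
$$M=2|\mathcal B|+\frac N5,\quad \epsilon=u^{N/4},\quad \rho=\epsilon^3,\quad \tau=\epsilon^5,\quad \gamma=\frac{\tau u^M}{10^5H}.$$
Since $M\le9N/40$, we have $\epsilon\le u^M/(N^\kappa H)$. The notation $O^*(\cdot)$ hides a fixed polynomial in $N$ that does not depend on $\kappa$. We take $\kappa$ large enough that every $O^*(\epsilon)$ term below is at most $\gamma/\tau$.

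The network has four parts and $K=\Theta(N)$ machines.

*Pool.* It consists of $U$, of $N/10$ feeders, and of a set $W$ of storage machines that brings its size to $N$. Thus $|W|\ge7N/8$. One feeder fires with probability $1-\rho$, and the others always fire.

*Loader.* This is a probe with surplus $1$ whose target is one storage machine. It fires with probability
$$\lambda=\frac{\rho(u+u^2+\dots+u^{10})}{1-\rho(1-u^{10})}.$$

*Clock.* A machine $\sigma$ fires with probability $1/2$, and its only neighbor is a machine $\chi$. Let $\omega_t$ indicate that $\sigma$ fires.

*Tests.* These are the probes listed below, where $\ell\in\{0,1,2\}$. Test $j$ has weight $\mu_j$ and fires with probability $\tau\mu_j$.

| Target | Surplus | Weight |
|---|---|---|
| each $S\in\mathcal S$ | $3\lvert S\rvert-2$ | $2$ |
| each $\{i\}$ with $i\in W$ | $4$ | $1$ |
| each $\{v_\ell,\chi\}$ | $4$ | $8(5-2\ell)/100$ |
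| each $\{v_\ell\}$ | $4$ | $(\ell^2+12\ell+1)/100$ |

### B. The Baseline Loss

We first remove the denials caused by the clock. Let $h(0)=0$, $h(1)=1/2$ and $h(2)=5/4$, and put $\Phi(x)=h(x_\sigma)+h(x_\chi)$. Define
$$q(x,1)=\tfrac{13}2+x_\sigma+x_\chi,\qquad q(x,0)=h((x_\sigma-1)^+)+h((x_\chi-1)^+).$$
The average of these two quantities is $13/4+\Phi(x)$. Hence the *excess*
$$d(t)=e(t)+\Phi(x(t+1))-q(x(t),\omega_t)$$
satisfies, for every policy and every horizon $T'$,
$$\sum_{t\le T'}E[e(t)]=\tfrac{13}4T'+\sum_{t\le T'}E[d(t)]+O(1). \tag{4}$$

Filling the three positions of $\sigma$ or $\chi$ raises the next value of $\Phi$ by $0$, $1/2$ and $3/4$ in turn, whereas a denial costs $1$. So $q$ is the least cost of handling the clock's own requests, and it is attained by admitting all that fit. This gives three properties.

- **(P1)** Always $d(t)\ge0$.
- **(P2)** If no test fires, then $d(t)\ge1/4$ or $d(t)=0$. In the second case, no feeder or loader request is denied, and $x_\chi(t+1)=\mathrm{next}(x_\chi(t),\omega_t)$.
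- **(P3)** If $j$ is the only test that fires, then $d(t)\ge\psi_j(x(t),\omega_t)$, with $\psi_j$ defined next.

For a target $S$ inside the pool and surplus $b$, let $\psi_j=(b-3|S|+x[S])^+$.

For the target $\{v_\ell,\chi\}$, at least $1+x_{v_\ell}$ requests must go to $\chi$ or be denied, and $\psi_j$ is their least total cost. If $\omega=1$, each costs $1$. If $\omega=0$, they cost consecutive terms of $0,\frac12,\frac34,1,1$, after the first $x_\chi$ terms are skipped. Raising $x_{v_\ell}$ from $0$ to $1$ thus raises $E_\omega\psi_j$ by $(6+x_\chi)/8$.

The weighted cost of the tests is
$$C(x)=\sum_j\mu_jE_\omega\psi_j(x,\omega)=C_0(x_\chi)+2\sum_{S\in\mathcal S}(x[S]-2)^++x[W]+\mathrm{toll}(x).$$
Here $C_0$ is the cost with an empty pool. The toll is nonnegative and vanishes when $v_0,v_1,v_2$ are empty. When they form the unit vector of level $\ell$ and $x_\chi=\xi$, the toll equals
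$$\frac{(5-2\ell)(6+\xi)+\ell^2+12\ell+1}{100}=\theta(\xi)+\frac{(\ell-\xi)^2}{100}, \tag{5}$$
where $\theta(\xi)=(31+5\xi-\xi^2)/100<1/2$. Define
$$f(X,\xi)=C_0(\xi)+I(X\ge M)\,\big(X-M+\theta(\xi)\big).$$

*Lemma 4:* If the pool holds at least $X$ tasks, then $C(x)\ge f(X,x_\chi)$. If moreover $X\ge M$ and the restriction $x_U$ is not a legal vector of level $x_\chi$, then $C(x)\ge f(X,x_\chi)+1/100$.

*Proof:* The case $X<M$ is immediate, so let $X\ge M$. Let $D^+$ and $D^-$ be the total amounts by which the block sums exceed and fall short of $2$. Let $D'$ be the total amount by which the other sets of $\mathcal S$ exceed $2$.

The feeders hold at most $N/5$ tasks, so $x[W]\ge X-M-D^++D^-$. Therefore
$$2\sum_{S\in\mathcal S}(x[S]-2)^++x[W]\ge X-M+(D^++D^-+2D').$$
If $x_U$ is illegal, the last bracket is at least $1>\theta(x_\chi)+1/100$. If $x_U$ is legal, apply (5). ∎

Next we describe the backlog. Let
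$$\Delta_t=I(\text{loader fires})-10\,I(\text{a feeder is silent}),\qquad R_{t+1}=(R_t+\Delta_t)^+.$$
The choice of $\lambda$ gives $E[u^{-\Delta_t}]=1$. It also gives $\lambda\le10\rho u/(1-\rho)$, so $E[\Delta_t]\le-5\rho/N$.

The stationary variable $R$ has the law of the maximum of the random walk with steps $\Delta_t$. Upward steps have size one, so optional stopping gives $P(R\ge k)=u^k$. Let $\xi$ be independent of $R$, with the stationary law $(\frac14,\frac14,\frac12)$ of the level chain. The *baseline*
$$J^*=\tfrac{13}4+\tau E[f(R,\xi)]=\tfrac{13}4+\tau\Big(E[C_0(\xi)]+u^M\Big(\frac u{1-u}+E[\theta(\xi)]\Big)\Big)$$
can be computed in polynomial time.

In the rest of the analysis we divide time into *windows* of $T=\lceil\epsilon^{-4}\rceil$ slots, and number the slots of a window from $0$.

*Lemma 5:* Let $|\varphi|=O^*(1)$. For any $R_0\le2N$ and any $\xi_0$,
$$\frac1T\sum_{t<T}E[\varphi(R_t,\xi_t)]=E[\varphi(R,\xi)]+O^*(\epsilon).$$

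*Proof:* Drive a stationary copy with the same $\Delta_t$ and $\omega_t$. The level chains agree after two slots. The backlogs agree once the larger one reaches zero. By Wald's identity, this takes expected time at most $(2N+E[R]+10)/|E[\Delta_t]|=O^*(1/\rho)$, since $E[R]\le N$. Finally, $1/(\rho T)\le\epsilon$. ∎

We will apply the lemma to $\bar f(X,\xi)=f(\min\{X,2N\},\xi)$. Its stationary mean differs from that of $f$ by $u^{2N+1}/(1-u)=O^*(\epsilon^8)$.

### C. Separating Doomed Games from Safe Games

*Lemma 6:* If the game is $H$-doomed, then $J\ge J^*+10\gamma$.

*Proof:* Fix a policy and a window. Condition on the earlier history and on the policy's internal randomness. Let $\tilde x(t)$ and $\tilde d(t)$ be the states and excesses that would arise if no test fired in the window and all other requests were unchanged. The actual run agrees with this one until the first test fires.

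Put $\delta=T\tau\sum_j\mu_j=O^*(\epsilon)$. No test fires in the window with probability at least $1-\delta$. Test $j$ fires at time $t$, with no other test firing in slots $0,\dots,t$, with probability at least $\tau\mu_j(1-\delta)$. These events are disjoint and independent of the run without tests. Also, $\tilde x(t)$ is independent of $\omega_t$. By (P1) and (P3),
$$E\sum_{t<T}d(t)\ge(1-\delta)\,E\sum_{t<T}\big(\tilde d(t)+\tau C(\tilde x(t))\big). \tag{6}$$

Start the two chains from $R_0=0$ and $\xi_0=\tilde x_\chi(0)$. Let $G_t$ indicate that $R_t\ge M$ and that $\tilde x_U(t)$ is not a legal vector of level $\xi_t$. On every sample path,
$$\sum_{t<T}\big(\tilde d(t)+\tau C(\tilde x(t))\big)\ge\tau\sum_{t<T}\Big(\bar f(R_t,\xi_t)+\frac{G_t}{100}\Big). \tag{7}$$

To see this, suppose first that some $\tilde d(t)$ is positive. By (P2) the left side is at least $1/4$, while the right side is $O^*(\tau T)=O^*(\epsilon)$. Otherwise, (P2) gives $\tilde x_\chi(t)=\xi_t$, and the pool admits at least $N+\Delta_t$ tasks in every slot. It therefore holds at least $R_t$ tasks at time $t$, and Lemma 4 gives (7).

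It remains to count faults. Cut the window into segments of $H'=20H+1$ slots. By Lemma 5, the expected number of slots with $R_t\ge M$ is at least $T(u^M-O^*(\epsilon))$.

Discard the last incomplete segment and every segment containing a nonzero $\Delta_t$. In expectation this discards at most $H'(11\rho T+1)=O(\epsilon T)$ slots, because $H\epsilon\le1$. So the expected number of complete segments with $R_t\ge M$ throughout is at least $T(u^M-O^*(\epsilon))/H'$.

Condition on the entire sequence $(\Delta_t)$, which is independent of $(\omega_t)$. Lemma 3(iii) applies to each segment and gives a fault with probability at least $1/4$. Together with (6), (7) and Lemma 5, this yields
$$\frac1T\,E\sum_{t<T}d(t)\ge\tau\Big(E[f(R,\xi)]+\frac{u^M}{8400H}-O^*(\epsilon)\Big).$$
The bound holds in every window, so (4) proves the lemma. ∎

*Lemma 7:* If the game is safe, then $J\le J^*+\gamma$.

*Proof:* Let $X$ denote the number of tasks in the pool. Call the pool *flat* if all its queues have length at most one. For $X\le N$ we define *proper* states.

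- For $M\le X\le N$, a state is proper if $x_U\in\mathcal Y$ has level $x_\chi$ and every feeder holds two tasks. The other $X-M$ tasks are in $W$.
- For $X<M$, fix one proper pool vector with $M$ tasks. Delete its task at $v_\ell$, and then delete tasks one at a time from a longest queue. The vector obtained with $X$ tasks is proper, whatever the clock's state.

A proper state satisfies $C(x)=f(X,x_\chi)$. By Lemma 3(i), it is flat or has at least ten nonempty pool queues.

An *event* is a firing of the loader, a firing of a test, or a silence of the feeder. A slot without events is *quiet*. An event is *isolated* if no other event occurs in its slot or in the two before it. A slot contains a non-isolated event with probability $O^*(\rho^2)=O^*(\epsilon^6)$.

*The policy.* In each slot, proceed in the following order.

1. Admit the clock's requests at $\sigma$ and $\chi$ as far as they fit.
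2. A firing probe of surplus $b$ fills itself and its helpers. It then places up to $b$ requests on its target as far as they fit, using pool machines before $\chi$. The rest are denied.
3. If the slot is quiet and the state is proper or flat, steer the pool to a proper state for the new clock level. Otherwise, send each feeder request to a currently shortest pool queue, and deny it only if all are full.

Steering is possible from a proper state by Lemma 3(ii), or by staying in place when $X<M$. It is possible from a flat state because (1) then imposes no restriction.

A quiet slot preserves $X$. If $X\le N$, the shortest-queue rule makes the pool flat in one quiet slot. Consequently,
$$\text{after two quiet slots, the state is proper or }X>N. \tag{8}$$

*Overflow is rare.* Let $V_t$ be the total surplus of the tests that fire in slot $t$. If no pool machine idles, then $X_{t+1}\le X_t+\Delta_t+V_t$. If one idles, then all feeder requests, at least $N-10$ of them, went to empty queues, and so $X_{t+1}\le20$. Hence $X_t\le20+R'_t$, where $R'$ starts at zero and $R'_{t+1}=(R'_t+\Delta_t+V_t)^+$.

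Let $Y=u^{-\Delta_t}\in(0,2]$. Then $E[Y]=1$ and $E[(Y-1)^2]\ge\rho/N^2$. Taylor's theorem gives $y^{3/4}\le1+\frac34(y-1)-\frac1{32}(y-1)^2$ on $(0,2]$. Since $V_t$ is independent of $\Delta_t$ and $\tau=\rho\epsilon^2$,
$$E\big[u^{-\frac34(\Delta_t+V_t)}\big]\le\Big(1-\frac{\rho}{32N^2}\Big)\exp(O(\tau N))\le1.$$
The maximal inequality for nonnegative supermartingales now gives $P(R'_t\ge k)\le u^{3k/4}$. Therefore
$$P(X_t>2N-7)=O(u^{3N/2})=O(\epsilon^6).$$

Suppose $X_t\le2N-7$ and slot $t$ has no non-isolated event. Then no feeder or loader request is denied. The excess equals $\psi_j(x(t),\omega_t)$ if test $j$ fires, and zero otherwise. In all other cases it is $O^*(1)$. Thus
$$E[d(t)]\le\tau E[C(x(t))]+O^*(\epsilon^6). \tag{9}$$

*The backlog follows $R$.* Call a window *clean* if no test fires in it, all its events are isolated, and $X_t\le2N-7$ throughout. A window fails to be clean with probability $O^*(T\tau+T\epsilon^6)=O^*(\epsilon)$. Start $R_t$ and $\xi_t$ from the values of $X$ and $x_\chi$ at the beginning of the window.

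In a clean window $x_\chi(t)=\xi_t$, and we check that $X_t=R_t$. A quiet slot preserves $X$, and a firing of the loader adds one task. A silence of the feeder follows two quiet slots, so by (8) the pool is flat or has at least ten nonempty queues. If it has at least ten, no machine idles and $X$ falls by ten. Otherwise $X<10$ and the pool empties. Each case matches the recursion for $R$.

By (8), in a clean window $C(x(t))=\bar f(R_t,\xi_t)$ unless $R_t>N$ or one of the previous two slots had an event. By Lemma 5, these exceptions make up an expected fraction $u^N+O^*(\epsilon)=O^*(\epsilon)$ of the slots. Since $C=O^*(1)$, a second use of Lemma 5 gives
$$\frac1T\sum_{t<T}E[C(x(t))]\le E[f(R,\xi)]+O^*(\epsilon).$$
As $\epsilon^6=\tau\epsilon$, equations (4) and (9) give $J\le J^*+O^*(\tau\epsilon)\le J^*+\gamma$. ∎

### D. Lower Bounds on Time and Regret

*Theorem 2:* With independent requests, deciding whether $J$ is at most a given rational is EXP-complete and requires time $2^{\Omega(\sqrt K)}$. Under ETH it cannot be done in time $2^{o(K)}$ times a polynomial in the input length. The same lower bounds hold for approximating $J$ within $2^{-aK}$, for a suitable constant $a$.

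*Proof:* Membership in EXP follows from Lemma 1. Take $u=1/2$. Then (3) holds for some $N=O(|F|+\log H)$. All probabilities have $O(K)$ bits, and $\gamma\ge2^{-O(K)}$. By Lemmas 6 and 7, comparing $J$ with $J^*+5\gamma$ distinguishes safe games from $H$-doomed ones, even if $J$ is known only within $\gamma$.

Lemma 2(b) therefore reduces every language in $\mathrm{DTIME}(2^{O(\nu)})$ to our problem, with $K=O(\nu^2)$. Padding gives EXP-hardness, and the time hierarchy theorem gives the unconditional bound.

Lemma 2(d) reduces 3-SAT to our problem with $K$ linear in the number of variables and clauses. Under ETH, 3-SAT has no algorithm that is subexponential in that number [9]. ∎

Theorem 2 concerns very high accuracy. The next result covers errors almost as large as the network.

*Theorem 3:* Fix $\eta\in(0,1)$. With independent requests, approximating $J$ within an additive error $K^{1-\eta}$ is PSPACE-hard, and it can be done in polynomial space.

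*Proof:* By Lemma 1, the optimal average loss over $2K$ slots is within $1$ of $J$. Depth-first recursion computes it in polynomial space.

For hardness, use Lemma 2(c). Take a sufficiently large multiple $N$ of $40$, polynomial in $\nu$, with $N\ge\max\{40|U|,H\}$. Put
$$u=1-\frac{40(\kappa+1)\lceil\log_2N\rceil}{N}.$$
Then (3) holds and $u^N\ge N^{-O(1)}$, so $\gamma\ge N^{-O(1)}$.

Let this network have $K_0$ machines, and take $r$ disjoint copies of it, where $r\ge(K_0/\gamma)^{1/\eta}$ is polynomially bounded. Optimal rates add, because the requests of other copies amount to independent randomness. For $K=rK_0$, the safe and doomed cases differ by at least $9r\gamma\ge9K^{1-\eta}$. ∎

*Corollary 1:* Fix $\eta\in(0,1)$. Suppose a randomized online algorithm, which may be given the probabilities $p_i$, runs in time polynomial in the input length and the horizon $T$. Suppose that on every instance with independent requests it achieves $R_T^m\le K^{1-\eta}$ for some $m$, whenever $T$ exceeds a fixed polynomial in the input length. Then PSPACE = BPP.

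*Proof:* Choose such a polynomial $T\ge2K$. By Lemma 1, the algorithm's expected average loss is within $K^{1-\eta}+1$ of $J$. Polynomially many simulations estimate that loss within $1$ with high probability. The total error is at most $3K^{1-\eta}$, which is less than half the gap in the proof of Theorem 3. ∎

The analysis of CSO in [1] assumes that every request vector can occur. To meet this assumption, replace the request vector in each slot by a uniform one with probability $\delta$. In the optimality equation of Lemma 1, the loss plus the next relative value has span at most $12K$, so $J$ changes by at most $12K\delta$. With $\delta=2^{-K^2}$, the lower bounds of this section remain valid for the perturbed law.

## VI. Related Work

Tekin and van der Schaar [1] identify the exponential complexity of CSO as a drawback, but give no lower bound. Our hard instances have overloaded feeders. They therefore limit improvements of CSO and leave open the light-load regime $p^*n_{\max}<c$ of DSO.

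The closest earlier result is due to Papadimitriou and Tsitsiklis [10]. They prove EXP-completeness for the control of multiclass queueing networks, in which jobs move between servers. Here tasks are indistinguishable once admitted, need one slot of service, and leave after one queue. Theorem 2 shows that provable intractability survives all these restrictions.

For online stochastic matching, Papadimitriou, Pollner, Saberi and Wajc [11] prove that approximating the online optimum within some constant factor is PSPACE-hard. Braverman et al. [12] extend this to unweighted graphs. Both use arrivals in a prescribed order. We borrow from [11] the idea of testing clauses with unlikely requests. Their constant-factor gap is stronger than our additive gap, while our requests have the same law in every slot.

Teng and Yang [13] study the hardness of online matching with i.i.d. arrivals. With polynomially many arrivals these matching problems lie in PSPACE, so an unconditional superpolynomial bound for them would separate P from PSPACE. For a long-run objective, Yan and Varma [14] prove NP-hardness of matching with impatient agents.

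The games of Lemma 2 come from [4]–[7]. What we add is the encoding of Lemma 3 and the networks that enforce it, in particular with independent requests. Table I summarizes the comparison.

| | [10] | [11], [12] | [14] | this paper |
|---|---|---|---|---|
| objective | long-run | finite horizon | long-run | long-run |
| tasks move between servers | yes | no | no | no |
| hard for | EXP | PSPACE | NP | EXP |
| unconditional time bound | yes | no | no | yes |

TABLE I. Hardness results for queueing control and online matching

## VII. Conclusion

For Markovian requests on general graphs, the $2^{O(K)}$ cost of centralized offloading is optimal up to the constant in the exponent. For independent, time-invariant requests, the optimal denial rate remains provably intractable. Unless PSPACE = BPP, efficient algorithms cannot improve the trivial worst-case regret bound by a power of $K$ over polynomial horizons. It remains open whether the unconditional exponent $\sqrt K$ in Theorem 2 can be raised to $K$. We also do not know whether EXP-hardness persists with queue capacity two, with bounded degrees, or with light load at every machine.
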